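\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{A short proof of the limiting description\\ of the exponential two-armed bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolnogorov and Grunev found that exponential and Gaussian two-armed bandits with close means are described in the limit by the same partial differential equation, and that batch processing is asymptotically as good as one-by-one processing. We give an elementary proof which starts from the batches. Any strategy can be imitated in batches at the price of one extra batch per action, and a fixed number of batch totals is asymptotically Gaussian. These two facts show that both normalized Bayesian risks converge to a common limit. The equation then follows from the Gaussian recursion alone. No smoothness of the prior or of the limit is assumed.
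\end{abstract}

\section{Introduction}\label{intro}

A two-armed bandit \cite{BF} is controlled for $N$ steps. At each step one of two actions is chosen. Action $\ell$ brings, independently of the past, an income with density $m_\ell^{-1}e^{-x/m_\ell}$, $x\ge0$. The parameter $\theta=(m_1,m_2)$ is unknown, and a strategy $\sigma$ may use all earlier observations and an independent randomization. If $T_\ell$ is the number of applications of action $\ell$, then the regret and the Bayesian risk for a prior $\mu$ are
\begin{gather*}
L_N(\sigma,\theta)=\E_{\sigma,\theta}\bigl((m_2-m_1)^+T_1+(m_1-m_2)^+T_2\bigr),\\
R_N=\inf_\sigma\int L_N(\sigma,\theta)\,\mu(d\theta).
\end{gather*}

The main result of Kolnogorov and Grunev \cite{KG} concerns means at a distance of order $N^{-1/2}$ from a common value. It says that the normalized risk is described in the limit by equation \eqref{pde} below, that Gaussian incomes give the same description, and that batch processing therefore costs nothing asymptotically. Their derivation expands the exponential Bellman equation. It presumes that a smooth limit exists, and it infers equality of risks from equality of equations.

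The closest rigorous work is by Adusumilli \cite{Ad}. He characterizes the limiting risk for general parametric incomes, using the theory of viscosity solutions and a limit-of-experiments argument, and also approximates sequential strategies by batch ones. For related limiting equations see \cite{K20,ZIY}.

We prove the statement about batches first and deduce the rest from it. This removes the need to expand the exponential recursion, to approximate likelihoods or posteriors along an adaptive trajectory, or to invoke a uniqueness theorem for the equation. The ingredients are known, and the contribution is their combination. Lemma~\ref{queue} adapts the queue construction that Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS} used for delayed feedback; see also \cite{GMP}. Lemma~\ref{fixed} is a simple case of the Gaussian approximation for finitely many batches \cite{K18,HP,CN}. The Gaussian recursion and the use of unnormalized priors follow \cite{K18,K19}. The test-function argument in Section~\ref{lim} is the elementary part of the method of Barles and Souganidis \cite{BS}.

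Section~\ref{rec} introduces the normalized risks and derives the Gaussian recursion. Section~\ref{batch} proves their convergence. The result of \cite{KG} is stated precisely and proved as Theorem~\ref{main} in Section~\ref{lim} and Theorem~\ref{comp} in Section~\ref{gauss}.

\section{Recursive equation}\label{rec}

Fix $m>0$, put $D=m^2$, and use the variables of \cite{KG}:
\[
m_\ell=m+(D/N)^{1/2}v_\ell,\qquad n_\ell=t_\ell N,\qquad X_\ell=n_\ell m+(DN)^{1/2}x_\ell .
\]
Here $X_\ell$ is the total income from $n_\ell$ applications of action $\ell$. Let $p_N(\cdot,t_\ell|v_\ell)$ be the density of the normalized total $x_\ell$ for fixed $n_\ell$. Its Gaussian counterpart is
\[
p(x,t|v)=(2\pi t)^{-1/2}\exp\bigl(-(x-vt)^2/(2t)\bigr).
\]
Write
\[
\Delta_1=(v_2-v_1)^+,\qquad \Delta_2=(v_1-v_2)^+,\qquad \|\nu\|=\int|v_1-v_2|\,d|\nu| .
\]
The prior $\mu$ is given by a fixed distribution $\rho$ of $(v_1,v_2)$. We assume only that $\|\rho\|<\infty$, which is weaker than the condition $|m_1-m_2|\le cN^{-1/2}$ of \cite{KG}. Since the means are positive, $\rho$ is carried by a quadrant $v_1,v_2\ge-b$, and we take $N>b^2$. Below, $\nu$ and $\nu_N$ are finite positive measures on this quadrant with finite $\|\cdot\|$, and $\nu_N\to\nu$ means $\|\nu_N-\nu\|\to0$.

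We compare two risks. For the exponential bandit with $n\le N$ steps, let
\[
V_N(\nu,n)=\inf_\sigma\int \frac1N\,\E_{\sigma,v}(\Delta_1T_1+\Delta_2T_2)\,\nu(dv),
\]
so that $R_N=(DN)^{1/2}V_N(\rho,N)$. For the Gaussian bandit with $K$ steps and income densities $p(\cdot,s/K|v_\ell)$, where $0<s\le1$, let
\[
W_K(\nu,s)=\inf_\sigma\int \frac sK\,\E_{\sigma,v}(\Delta_1T_1+\Delta_2T_2)\,\nu(dv).
\]
We put $W_K=0$ if $s=0$ or $K=0$. Both risks are positively homogeneous in $\nu$, and both integrands lie in $[0,|v_1-v_2|]$.

Let $Q$ be the set of states $z=(x_1,t_1,x_2,t_2)$ with $t_1,t_2>0$ and $s(z):=1-t_1-t_2\ge0$. The unnormalized posteriors at $z$ are
\[
\rho_{N,z}=p_N(x_1,t_1|v_1)\,p_N(x_2,t_2|v_2)\,\rho,\qquad
\rho_z=p(x_1,t_1|v_1)\,p(x_2,t_2|v_2)\,\rho,
\]
where the first requires $Nt_1,Nt_2$ to be integers. Put
\[
r_N(z)=V_N(\rho_{N,z},Ns(z)),\qquad w_K(z)=W_K(\rho_z,s(z)),\qquad g_\ell(z)=\int\Delta_\ell\,d\rho_z .
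\]
The functions $r_N$ and $g_\ell$ are $\tilde r$ and $g^{(\ell)}$ of \cite[(4.6), (4.3)]{KG}. The $g_\ell$ are continuous, and
\begin{equation}\label{bound}
0\le w_K\le g_1+g_2=\|\rho_z\|\le\|\rho\|\,(t_1t_2)^{-1/2}.
\end{equation}

Conditioning on the first Gaussian income gives the Bellman equation
\[
W_K(\nu,s)=\min_{\ell}\Bigl(h\int\Delta_\ell\,d\nu+\int W_{K-1}\bigl(p(y,h|v_\ell)\nu,\,s-h\bigr)dy\Bigr),\qquad h=s/K.
\]
Take $\nu=\rho_z$ and use homogeneity together with the identity
\begin{equation}\label{square}
p(x,t|v)\,p(x'-x,h|v)=a\,p(x'-ax,ah|0)\,p(x',t+h|v),\qquad a=1+h/t,
\end{equation}
which is checked by expanding the squares. The result is
\begin{equation}\label{bell}
w_K(z)=\min_\ell\bigl(hg_\ell(z)+P_\ell^hw_{K-1}(z)\bigr),\qquad h=s(z)/K.
\end{equation}
Here, with $\eta$ standard normal,
\begin{equation}\label{P}
P_1^h\psi(z)=a\,\E\,\psi\bigl(ax_1+\sqrt{ah}\,\eta,\ t_1+h,\ x_2,\ t_2\bigr),\qquad a=1+h/t_1,
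\end{equation}
and $P_2^h$ is defined symmetrically. By induction, \eqref{bound} and dominated convergence, every $w_K$ is continuous on $Q$.

\section{Batch processing}\label{batch}

Divide the $n$ steps into consecutive batches of prescribed sizes. A \emph{batch strategy} applies one action throughout each batch and observes only the batch totals. Let $V_N^B(\nu,n)$ be the risk when only batch strategies are allowed.

\begin{lemma}\label{queue}
If no batch is longer than $M$, then
\[
V_N(\nu,n)\le V_N^B(\nu,n)\le V_N(\nu,n)+\frac MN\|\nu\|.
\]
This remains true if the first two batches must be given to actions $1$ and $2$, respectively.
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, draw in advance an independent sequence of incomes for each action, and let the $j$th application of an action return the $j$th term of its sequence.

Given a strategy $\sigma$, let $\sigma'$ simulate it as follows. When $\sigma$ asks for action $\ell$, it is handed the first income of that action which $\sigma'$ has collected and $\sigma$ has not yet read. If there is none, $\sigma'$ first applies action $\ell$ to the next batch. Since $\sigma$ needs $n$ incomes, all batches are eventually assigned, and the simulation then stops.

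When $\sigma'$ assigns its last batch to action $\ell$, all earlier incomes of this action have been read by $\sigma$. Hence the counts $T'_\ell$ of $\sigma'$ and the counts $T_\ell$ of the complete run of $\sigma$, with the same sequences and randomization, satisfy
\[
T'_\ell\le T_\ell+M,\qquad \ell=1,2.
\]
This also holds if each action is given one batch at the outset, since that batch has no earlier incomes of its action. Multiplying by $\Delta_\ell/N$, summing and integrating gives the required bound for $\sigma'$.

Finally, $\sigma'$ needs only the totals. Given its total, a batch of incomes is uniformly distributed on a simplex whatever $\theta$ is, so it can be regenerated by randomization.
\end{proof}

Next we record the local limit theorem for the totals. With $n=tN$, $X=nm+(DN)^{1/2}x>0$ and $q=(1+N^{-1/2}x/t)/(1+N^{-1/2}v)$, the gamma density takes the form
\[
p_N(x,t|v)=\frac{(DN)^{1/2}\,n^ne^{-n}}{X\,(n-1)!}\cdot\bigl(qe^{1-q}\bigr)^n .
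\]
Evaluate it at $(x_N,t_N)\to(x,t)$, where $t>0$. The first factor does not involve $v$ and tends to $(2\pi t)^{-1/2}$ by Stirling's formula. The second is at most $1$. It tends to $\exp(-(x-vt)^2/(2t))$, because $\sqrt n\,(q-1)\to(x-vt)/\sqrt t$ and $\log(qe^{1-q})=-(q-1)^2/2+O(|q-1|^3)$. Thus
\begin{equation}\label{llt}
p_N(x_N,t_N|v)\to p(x,t|v)\quad\text{pointwise and boundedly in }v.
\end{equation}
By dominated convergence,
\begin{equation}\label{post}
\nu_N\to\nu\quad\text{implies}\quad p_N(x_N,t_N|v_\ell)\,\nu_N\to p(x,t|v_\ell)\,\nu .
\end{equation}

\begin{lemma}\label{fixed}
Let $\nu_N\to\nu$ and $n/N\to s>0$. Fix $K$ and use $K$ batches whose sizes differ by at most one. Then $V_N^B(\nu_N,n)\to W_K(\nu,s)$.
\end{lemma}

\begin{proof}
In both problems, draw in advance a table of $2K$ independent normalized totals, one for each batch and action. The problems have the same strategies, and a strategy determines its actions $\ell_1,\dots,\ell_K$ from the table and its randomization. Its loss is $\sum_k h_k\Delta_{\ell_k}$ in the exponential problem, where $Nh_k$ are the batch sizes, and $\sum_k(s/K)\Delta_{\ell_k}$ in the Gaussian one.

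Fix $v$. By \eqref{llt} the density of the exponential table converges pointwise to that of the Gaussian table. By Scheff\'e's lemma, their total variation distance $d_N(v)$ tends to $0$. For every strategy the two expected losses differ by at most
\[
|v_1-v_2|\,\min\Bigl(1,\ d_N(v)+\sum_k|h_k-s/K|\Bigr).
\]
The $\nu$-integral of this bound tends to $0$ by dominated convergence. Replacing $\nu$ by $\nu_N$ changes an integrated loss by at most $\|\nu_N-\nu\|$. So the integrated losses converge uniformly over strategies, and their infima converge too.
\end{proof}

\begin{lemma}\label{squeeze}
The limit $W(\nu,s)=\lim_{K\to\infty}W_K(\nu,s)$ exists, and
\begin{equation}\label{rate}
0\le W_K(\nu,s)-W(\nu,s)\le s\|\nu\|/K .
\end{equation}
If $\nu_N\to\nu$ and $n/N\to s$, then $V_N(\nu_N,n)\to W(\nu,s)$.
\end{lemma}

\begin{proof}
The case $s=0$ follows from $V_N(\nu_N,n)\le(n/N)\|\nu_N\|$. If $s>0$, Lemmas~\ref{queue} and~\ref{fixed} give, for every $K$,
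\[
W_K(\nu,s)-\frac sK\|\nu\|\le\liminf_{N\to\infty} V_N(\nu_N,n)\le\limsup_{N\to\infty} V_N(\nu_N,n)\le W_K(\nu,s).
\]
The two middle terms do not depend on $K$, so they coincide. Their common value satisfies \eqref{rate} in place of $W$, and is therefore the limit of $W_K$.
\end{proof}

\section{A limiting description}\label{lim}

Put $r(z)=W(\rho_z,s(z))$ and
\[
A_\ell\psi=\frac{\psi}{t_\ell}+\frac{\partial\psi}{\partial t_\ell}
+\frac{x_\ell}{t_\ell}\frac{\partial\psi}{\partial x_\ell}
+\frac12\frac{\partial^2\psi}{\partial x_\ell^2}.
\]
The limiting problem \cite[(4.15), (4.16)]{KG} is
\begin{equation}\label{pde}
\min_{\ell=1,2}\,(g_\ell+A_\ell r)=0\quad\text{if }t_1+t_2<1,\qquad r=0\quad\text{if }t_1+t_2=1 .
\end{equation}
As we assume no smoothness, the equation has its usual viscosity meaning. Namely, if $\psi\in C^2$ and $r-\psi$ has a local maximum at an interior point of $Q$, then $\min_\ell(g_\ell+A_\ell\psi)\ge0$ at that point; at a local minimum the inequality is reversed. Wherever $r$ is $C^2$, as it is taken to be in \cite{KG}, the choice $\psi=r$ gives the equation in the classical sense.

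\begin{theorem}\label{main}
The function $r$ has the following properties.
\begin{enumerate}
\item[(i)] It is continuous on $Q$, and $r_N(z_N)\to r(z)$ whenever $z_N\to z\in Q$.
\item[(ii)] It solves \eqref{pde}.
\item[(iii)] The smaller term in \eqref{pde} indicates the better action. Precisely, let $r_N^{\ell,h}$ be the risk $r_N$ with action $\ell$ imposed for the next $\lfloor hN\rfloor$ steps. If $r$ is $C^2$ near an interior point $z$ and $z_N\to z$, then
\[
\lim_{N\to\infty}r_N^{\ell,h}(z_N)=r(z)+h\,(g_\ell+A_\ell r)(z)+o(h),\qquad h\to0.
\]
\item[(iv)] Let $R_N^0$ be the Bayesian risk when each action must first be applied $n_0$ times, where $n_0/N\to\varepsilon_0\in(0,1/2)$. Then
\begin{equation}\label{risk}
(DN)^{-1/2}R_N^0\to\varepsilon_0\|\rho\|+\iint r(x_1,\varepsilon_0,x_2,\varepsilon_0)\,dx_1dx_2 .
\end{equation}
Also $(DN)^{-1/2}R_N\to W(\rho,1)$, and the limit in \eqref{risk} is within $\varepsilon_0\|\rho\|$ of $W(\rho,1)$.
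\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{rate} and \eqref{bound}, $r$ is a locally uniform limit of the continuous functions $w_K$. By \eqref{post}, $\rho_{N,z_N}\to\rho_z$, so Lemma~\ref{squeeze} gives $r_N(z_N)\to r(z)$.

\smallskip
(ii) The condition at $t_1+t_2=1$ holds by definition. For $h>0$ let $Q_h$ consist of the states for which $s(z)/h$ is an integer, and put $u_h(z)=w_{s(z)/h}(z)$ on $Q_h$. By \eqref{rate} and \eqref{bell},
\begin{equation}\label{scheme}
0\le u_h-r\le h(g_1+g_2),\qquad u_h=\min_\ell\,(hg_\ell+P_\ell^hu_h)\ \text{ where }s>0 .
\end{equation}
The increment of $x_\ell$ in \eqref{P} is Gaussian with mean $hx_\ell/t_\ell$ and variance $h+O(h^2)$. Hence, for compactly supported $\psi\in C^2$ and $z_h$ tending to an interior point $z$, Taylor's formula gives
\begin{equation}\label{taylor}
P_\ell^h\psi(z_h)=\psi(z_h)+hA_\ell\psi(z)+o(h).
\end{equation}
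Moreover, the random point in \eqref{P} leaves a fixed neighbourhood of $z$ with probability $o(h)$. Its time coordinates do not decrease, so by \eqref{bound} the values of $u_h$ and $r$ at this point are uniformly bounded. Their values outside the neighbourhood thus contribute only $o(h)$.

Let $r-\psi$ have a local maximum at $z$. Adding a constant and $|\cdot-z|^4$ to $\psi$ and cutting it off, we may assume that $\psi$ has compact support and that the maximum is strict and equal to $0$ on a closed ball $B$, centred at $z$ and interior to $Q$. Let the maximum $c_h$ of $u_h-\psi$ over $B\cap Q_h$ be attained at $z_h$. Since $Q_h$ has points within $h$ of $z$, the first part of \eqref{scheme} gives $z_h\to z$ and $c_h\to0$. As $u_h\le\psi+c_h$ on $B\cap Q_h$, with equality at $z_h$,
\[
P_\ell^hu_h(z_h)\le P_\ell^h\psi(z_h)+(1+O(h))\,c_h+o(h)=u_h(z_h)+hA_\ell\psi(z)+o(h).
\]
Insert this into the second part of \eqref{scheme}, cancel $u_h(z_h)$, divide by $h$ and let $h\to0$. We get $\min_\ell(g_\ell+A_\ell\psi)(z)\ge0$. At a local minimum, subtract $|\cdot-z|^4$, minimize over $B\cap Q_h$ and reverse the inequalities.

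\smallskip
(iii) Let $0<h<s(z)$, $k=\lfloor hN\rfloor$ and $\nu_{N,y}=p_N(y,k/N|v_\ell)\,\rho_{N,z_N}$. Conditioning on the total of the imposed incomes gives
\[
r_N^{\ell,h}(z_N)=\frac kN\int\Delta_\ell\,d\rho_{N,z_N}+\int V_N\bigl(\nu_{N,y},\,Ns(z_N)-k\bigr)dy .
\]
By \eqref{post}, $\nu_{N,y}\to\nu_y:=p(y,h|v_\ell)\rho_z$, so by Lemma~\ref{squeeze} the last integrand tends to $W(\nu_y,s(z)-h)$. Its majorants $\|\nu_{N,y}\|$ converge to $\|\nu_y\|$, and so do their integrals:
\[
\int\|\nu_{N,y}\|\,dy=\|\rho_{N,z_N}\|\to\|\rho_z\|=\int\|\nu_y\|\,dy .
\]
Dominated convergence with varying majorants therefore applies. By \eqref{square}, the limit of $r_N^{\ell,h}(z_N)$ is $hg_\ell(z)+P_\ell^hr(z)$. Now use \eqref{taylor} with $\psi=r$ near $z$.

\smallskip
(iv) Conditioning on the two initial totals gives
\[
(DN)^{-1/2}R_N^0=\frac{n_0}N\|\rho\|+\iint r_N\Bigl(x_1,\frac{n_0}N,x_2,\frac{n_0}N\Bigr)dx_1dx_2 .
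\]
The integrand converges by (i). Its majorants $\|\rho_{N,z_N}\|$ and their limit $\|\rho_z\|$ all have integral $\|\rho\|$ in $(x_1,x_2)$, so \eqref{risk} follows as in (iii). The convergence of $(DN)^{-1/2}R_N=V_N(\rho,N)$ is a case of Lemma~\ref{squeeze}. The last assertion follows from Lemma~\ref{queue} with batch sizes $n_0,n_0,1,\dots,1$.
\end{proof}

\begin{remark}
Although the proof needs no uniqueness, any classical solution $\psi$ of \eqref{pde} that is continuous on $Q$ and bounded on each set $\{t_1,t_2\ge\tau\}$, $\tau>0$, equals $r$. Indeed, on $\{t_1,t_2>\tau\}$ the function
\[
\beta=e^{(2+3/\tau)s(z)}\Bigl(1+x_1^2+x_2^2+\frac1{t_1-\tau}+\frac1{t_2-\tau}\Bigr)
\]
satisfies $A_\ell\beta\le-\beta<0$. If $r-\psi-\kappa\beta$ were positive somewhere for some $\kappa>0$, it would attain an interior maximum, contradicting (ii). Likewise $r-\psi+\kappa\beta\ge0$. Now let $\kappa\to0$.
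\end{remark}

\section{Comparison with Gaussian two-armed bandit}\label{gauss}

It remains to compare the exponential bandit with the bandit whose incomes are normal, with the same means $m_1,m_2$, the same prior, and known variance $D$.

\begin{theorem}\label{comp}
Theorem~\ref{main} holds for the Gaussian bandit with the same function $r$ and the same limiting risks. For either bandit, the Bayesian risk $R_N^B$ of processing in batches of at most $M$ items satisfies
\begin{equation}\label{final}
0\le (DN)^{-1/2}\bigl(R_N^B-R_N\bigr)\le\frac MN\|\rho\| .
\end{equation}
In particular, if $M/N\to0$, batch and one-by-one processing have the same limiting normalized risk $W(\rho,1)$.
\end{theorem}

\begin{proof}
The exponential law was used only through the sufficiency of a total and through \eqref{llt}. For normal incomes with known variance the total is sufficient too, and \eqref{llt} is immediate because $p_N=p$. The definitions of $W$ and $r$ are the same for both laws. Inequality \eqref{final} is Lemma~\ref{queue} with $\nu=\rho$ and $n=N$.
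\end{proof}

The proof also supplies a nearly optimal strategy. Apply the Bayesian strategy of the $K$-step Gaussian problem to the normalized totals of $K$ nearly equal exponential batches. By the proof of Lemma~\ref{fixed}, its normalized Bayesian regret tends to $W_K(\rho,1)$. By \eqref{rate}, this exceeds the limiting one-by-one risk by at most $\|\rho\|/K$.

\end{document}
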